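# On the Optimality of Laplace Noise in Privacy Sandbox Summary Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Summary reports in the Attribution Reporting API add discrete Laplace noise to sums in which each source has at most $\Lambda_0$ contributions of total value at most $\Lambda_1$. Ghazi et al. proved that these reports are differentially private (DP) against interactive adversaries. We ask how far any interactive mechanism with integer answers and the same pure $\varepsilon_*$-DP guarantee can reduce the noise. We measure worst-case mean squared error per key, with no bound on the number of sources or queries, and take $\Lambda_0\ge2$.

Let $\kappa=2(\sqrt2-1)e^{\sqrt2}\approx3.4075$. We prove that discrete Laplace noise is *exactly* optimal when $\varepsilon_*\le\kappa(\Lambda_0-1)$. It is not optimal when $\varepsilon_*>\kappa\Lambda_0$ and $\Lambda_1$ is large enough. For every $\varepsilon_*$, Laplace noise with one extra drop in its mass function is optimal up to a factor $\Lambda_0/(\Lambda_0-1)$ in the privacy budget. When reports may be requeried, no mechanism improves on Laplace noise at one per-query budget without doing worse at another.

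## 1 Introduction

The Attribution Reporting API (ARA) of the Privacy Sandbox was designed to measure ad conversions without third-party cookies. The browser attributes each conversion to a *source*, such as an ad click, and emits an encrypted report with a key and a value. An aggregation service sums the values of each key over a batch of reports and adds noise. The result is a *summary report*.

Two limits restrict the influence of a source. The *contribution budget* $\Lambda_1$ caps the total value of its reports, and the *sparsity budget* $\Lambda_0$ caps their number. Ghazi et al. [1] showed that summary reports satisfy differential privacy (DP) [2] even if the data and the queries depend on earlier answers. Their proof also allows *requerying*, in which a report's privacy budget $\varepsilon_*$ is divided among several queries.

This leaves open whether the noise is necessary, and there is reason to doubt that it is. The budget quoted in [1] is $\varepsilon_*=64$. For a single sum at so large a budget, staircase noise is far more accurate than Laplace noise [5]. Moreover, in the pure DP mode of [1], the noise does not depend on $\Lambda_0$ at all.

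**Our Contributions.** We compare the mechanism of [1] with all $\varepsilon_*$-DP mechanisms that have integer answers. Competitors may see the sources, adapt to the data and correlate their answers across keys and rounds. Throughout, $\Lambda_0\ge2$ and
$$\kappa:=2(\sqrt2-1)e^{\sqrt2}=3.4075\ldots$$

- **A threshold for exact optimality.** If $\varepsilon_*\le\kappa(\Lambda_0-1)$, no mechanism has smaller worst-case mean squared error than discrete Laplace noise. If $\varepsilon_*>\kappa\Lambda_0$ and $\Lambda_1$ is large enough, some mechanism does (Theorem 4.5). At the values $\varepsilon_*=64$ and $\Lambda_1=2^{16}$ quoted in [1], Laplace noise is optimal for all $\Lambda_0\ge20$ and is not optimal for $\Lambda_0\le18$.
- **The best noise beyond the threshold.** For every $\varepsilon_*$, independent Laplace noise with one extra drop, which we call a *cliff*, is optimal up to a factor $\Lambda_0/(\Lambda_0-1)$ in $\varepsilon_*$. If $\Lambda_1\ge16\Lambda_0$, the factor is $1+O(e^{-c\Lambda_0})$ for a constant $c>0$ (Theorem 4.1). This yields the exact limiting curve of the optimal error (Corollary 4.6).
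- **Requerying removes the gain.** Allowing each report into $m$ equally priced queries costs exactly as much as dividing $\varepsilon_*$ by $m$ (Theorem 5.1). For every $\varepsilon_*$, a mechanism that is at least as accurate as that of [1] at every per-query budget is more accurate at none (Theorem 5.2).

These results concern pure DP, that is, summary reports without key discovery. The worst case is over any number of sources and queries. The lower bounds use a limiting argument and give no rate of convergence, so they do not exclude gains on a fixed finite workload.

### 1.1 Related Work

**Optimal Noise.** Ghosh, Roughgarden and Sundararajan [3] proved the optimality of discrete Laplace noise for one count of sensitivity one. Koufogiannis, Han and Pappas [4] showed that Laplace noise minimizes squared error among additive noises in every dimension, under the stronger requirement of Lipschitz privacy for the $\ell_1$ norm.

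Under ordinary DP, the optimal additive noise for one query is a staircase, as shown by Geng and Viswanath [5] (see also [6]). This was extended to two dimensions in [7]. Kulesza, Suresh and Wang [8] extended it to every dimension, when one norm defines both sensitivity and error (see also [9]). Their theorem does not cover summary reports. Here the possible contributions of a source form a sparse, nonconvex set, and the error is squared Euclidean distance. The volume bounds of Hardt and Talwar [10] do not determine constants. For approximate DP and $\ell_2$ sensitivity, Wei, Bienstock and Polychroniadou [11] proved that Gaussian noise is asymptotically optimal among additive noises in high dimension, when $\delta$ is below a constant.

To our knowledge, neither the threshold above nor the exact optimality of Laplace noise at a fixed budget, under ordinary DP with arbitrary $\Lambda_1$, was known.

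**Origins of the Techniques.** The cliff distribution is not new. It is the privacy-boosting mechanism of Jiang et al. [12] with a discrete Laplace kernel. Our contribution is the converse. Averaging over databases to remove data dependence is a standard step [5, 13], which we follow with de Finetti's theorem [14]. The rounding in Lemma 4.9 is a one-dimensional Shapley–Folkman argument [15]. Lemma 4.10 borrows the idea of complete mixability [16], in which random variables are coupled to have a constant sum.

**Private Ad Measurement.** Dawson et al. [17] and Aksu et al. [18] optimize the use of the contribution budget while keeping the noise distribution fixed. We keep the queries fixed and optimize the mechanism that answers them.

**Organization.** Section 2 describes summary reports and cliff noise. Section 3 defines privacy and error. Section 4 proves the threshold and the optimality of cliff noise, and Section 5 treats requerying. Appendix A contains the calculation that produces $\kappa$.

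## 2 Summary Reports

We use the model of ARA summary reports in [1, Section 4.2] with $\delta=0$. That model bounds the contributions of each source separately, so we describe the input after bounding.

### 2.1 Reports and Queries

A report has a public identifier $y$, a source $x$, a key from a finite nonempty set, and a value $v_y\in\{0,\dots,\Lambda_1\}$. Each source has at most $\Lambda_0$ reports of positive value, and their values sum to at most $\Lambda_1$. A *null* report has an identifier, a dummy source and no contribution.

In round $t$, a finite set $D_t$ of new reports arrives with a query $(\varepsilon_t,Y_t)$. Here $\varepsilon_t\in(0,\varepsilon_*]$, and $Y_t$ is a set of identifiers of reports received so far. The exact answer $w_{t,\ell}$ for key $\ell$ is the total value of the reports in $Y_t$ with that key. The queries must satisfy
$$\sum_{t:\,y\in Y_t}\varepsilon_t\le\varepsilon_*\qquad\text{for every report }y.$$
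This condition depends only on the queries, so we consider only sequences that satisfy it.

The mechanism of [1] adds an independent sample of $\mathsf{DLap}(\varepsilon_t/\Lambda_1)$ to each $w_{t,\ell}$. The distribution $\mathsf{DLap}(a)$ has mass proportional to $e^{-a|z|}$ at $z\in\mathbb Z$, and its variance is
$$\nu(a):=\frac1{2\sinh^2(a/2)}\le\frac2{a^2}.$$

### 2.2 Cliff Noise

For $a>0$ and $b,r\ge0$, let $\mathsf{Cliff}(a,b,r)$ be the distribution on $\mathbb Z$ with mass proportional to
$$\exp\bigl(-a|z|-b\cdot\mathbf 1\{|z|>r\}\bigr).$$
The slope $a$ is paid for once per unit of value, and the drop $b$ once per report.

> **Algorithm 1: Aggregation with cliff noise.**
>
> **Params:** $a>0$ and $b,r\ge0$ with $a\Lambda_1+b\Lambda_0\le\varepsilon_*$.
>
> **On query** $(\varepsilon_t,Y_t)$: for each key $\ell$, return $w_{t,\ell}$ plus an independent sample of $\mathsf{Cliff}(a\varepsilon_t/\varepsilon_*,\ b\varepsilon_t/\varepsilon_*,\ r)$.

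For example, let $\varepsilon_t=\varepsilon_*=64$ and $\Lambda_1=2^{16}$. Laplace noise has standard deviation about $1448$. If $\Lambda_0=10$, we may take $a=2^{-11}$, $b=3.2$ and $r=1024$, which gives about $1046$. If $\Lambda_0=20$, we will see that no mechanism improves on Laplace noise.

## 3 Differential Privacy

A *service* is any randomized algorithm with private state that receives the reports and queries, sources included, and returns an integer $\hat w_{t,\ell}$ for each key in each round. An *adversary* chooses each round's reports and query as a function of the earlier answers. Let $D^{-x}$ be $D$ with the reports of source $x$ made null.

**Definition 3.1 (Interactive DP [1]).** A service is *$\varepsilon_*$-DP* if, for every adversary and source $x$, replacing each $D_t$ by $D_t^{-x}$ changes the probability of any set of transcripts by a factor of at most $e^{\varepsilon_*}$ in either direction.

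**Definition 3.2 (Error).** For a service $\mathcal M$, let $\mathrm{err}_{\mathcal M}(\varepsilon)$ be the supremum of $\mathbb E(\hat w_{t,\ell}-w_{t,\ell})^2$ over all fixed input sequences, all rounds with $\varepsilon_t=\varepsilon$, and all keys. Let
$$\mathrm{opt}(\varepsilon_*):=\inf\{\mathrm{err}_{\mathcal M}(\varepsilon_*):\mathcal M\text{ is }\varepsilon_*\text{-DP}\}.$$

Thus $\mathrm{opt}$ is the best error without requerying. The mechanism of [1] has $\mathrm{err}(\varepsilon)=\nu(\varepsilon/\Lambda_1)$. Allowing real answers would lower $\mathrm{opt}$ by at most $1/4$, by randomized rounding.

From now on we abbreviate $k:=\Lambda_0\ge2$ and $N:=\Lambda_1\ge1$. A *split* is a tuple $(v_1,\dots,v_k)$ of nonnegative integers with sum at most $N$.

### 3.1 Independent Noise

For a distribution $q$ with full support on $\mathbb Z$, define its second moment and its *shift cost* by
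$$\mathsf m(q):=\sum_z z^2q(z),\qquad \phi_q(v):=\sup_z\ln\frac{q(z)}{q(z+v)}.$$
The shift cost is nonnegative and subadditive, and $\phi_q(0)=0$. For $q=\mathsf{Cliff}(a,b,r)$ we have $\phi_q(v)\le a|v|+b$. For $q=\mathsf{DLap}(a)$ we have $\phi_q(v)=a|v|$.

**Definition 3.3.** The distribution $q$ is *$\varepsilon$-feasible* if $\sum_i\phi_q(\sigma v_i)\le\varepsilon$ for every split and both signs $\sigma=\pm1$.

**Lemma 3.4.** *Suppose a service adds independent noise with law $q_t$, determined by $\varepsilon_t$, to each key in round $t$. It is $\varepsilon_*$-DP provided that, for every input sequence, source $x$ and sign $\sigma$,*
$$\sum_{y\text{ of }x}\ \sum_{t:\,y\in Y_t}\phi_{q_t}(\sigma v_y)\le\varepsilon_*.$$
*Rounds answered by a constant may be left out of the sum. In particular, Algorithm 1 is $\varepsilon_*$-DP.*

*Proof.* Fix a finite prefix of the transcript. It determines the adversary's reports and queries. Let $\Delta_{t,\ell}$ be the contribution of $x$ to $w_{t,\ell}$, and put $z_{t,\ell}=\hat w_{t,\ell}-w_{t,\ell}$. The probabilities of the prefix with and without $x$ have ratio
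$$\prod_{t,\ell}\frac{q_t(z_{t,\ell})}{q_t(z_{t,\ell}+\Delta_{t,\ell})}.$$
By subadditivity, this lies in $[e^{-\varepsilon_*},e^{\varepsilon_*}]$. The bound extends from prefixes to all events by the monotone class theorem. In Algorithm 1, a report of positive value adds at most $av_y+b$ to the sum, so the total is at most $aN+bk$. ∎

The converse will rest on the following result.

**Fact 3.5 (de Finetti; see [14, Chapter 1]).** *Let $Z_1,Z_2,\dots$ be an infinite exchangeable sequence in a countable set. Its empirical distributions converge almost surely to a random distribution $Q$. Given $Q$, the $Z_h$ are independent with law $Q$.*

## 4 Analysis of Summary Reports

### 4.1 Optimality of Cliff Noise

For real $j>0$, let $\mathrm{cl}_j(\varepsilon)$ be the best variance of cliff noise when the drop is charged $j$ times:
$$\mathrm{cl}_j(\varepsilon):=\inf\{\mathsf m(\mathsf{Cliff}(a,b,r)):\ a>0,\ b,r\ge0,\ aN+jb\le\varepsilon\}.$$
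Our main technical result traps the optimum over all services between two nearby values of this three-parameter problem.

**Theorem 4.1.** *There are absolute constants $C,c>0$ with the following property. Let $\eta=\min\{1,Ce^{-ck}\}$ if $N\ge16k$, and let $\eta=1$ otherwise. Then for every $\varepsilon_*>0$,*
$$\mathrm{cl}_{k-\eta}(\varepsilon_*)\le\mathrm{opt}(\varepsilon_*)\le\mathrm{cl}_k(\varepsilon_*).$$

Since $aN+kb\le\frac k{k-\eta}(aN+(k-\eta)b)$, the left side is at least $\mathrm{cl}_k\bigl(\frac k{k-\eta}\varepsilon_*\bigr)$. Hence cliff noise is optimal up to a factor $k/(k-\eta)$ in the budget.

The proof is in Section 4.4. We first work out what the theorem says about Laplace noise.

### 4.2 The Threshold for Laplace Noise

For $\lambda,a>0$, put
$$O_\lambda(a):=\sum_{z\in\mathbb Z}(z^2-\lambda)_+e^{-a|z|},\qquad I_\lambda(a):=\sum_{z\in\mathbb Z}(\lambda-z^2)_+e^{-a|z|},\qquad B_\lambda(a):=\ln\frac{O_\lambda(a)}{I_\lambda(a)}.$$
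The difference $\mathsf m(\mathsf{Cliff}(a,b,\sqrt\lambda))-\lambda$ is a positive multiple of $e^{-b}O_\lambda(a)-I_\lambda(a)$. Therefore
$$\mathsf m(\mathsf{Cliff}(a,b,\sqrt\lambda))-\lambda\quad\text{has the sign of}\quad B_\lambda(a)-b.\tag{1}$$
In particular, $B_\lambda(a)$ has the sign of $\nu(a)-\lambda$.

So a drop of $B_\lambda(a)$ brings slope $a$ down to variance $\lambda$. The next lemma shows that no other shape of noise needs less. Let $\omega_0=1/2$ and $\omega_z=1$ for $z\ge1$, and define
$$T_\sigma:=\sum_{z\ge0}\omega_z(z^2-\lambda)\,q(\sigma z).$$
Call the sign $\sigma$ *light* for $(q,\lambda)$ if $T_\sigma\le0$. Since $T_++T_-=\mathsf m(q)-\lambda$, a light sign exists whenever $\mathsf m(q)\le\lambda$.

**Lemma 4.2.** *Let $q$ have full support, let $\sigma$ be light for $(q,\lambda)$, and write $\phi(v)=\phi_q(\sigma v)$. For $a>0$, let $X$ and $Y_a$ be independent variables on $\mathbb Z_{\ge0}$ with*
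$$\Pr[X=z]\propto\omega_z(\lambda-z^2)_+\,q(\sigma z),\qquad \Pr[Y_a=z]\propto(z^2-\lambda)_+\,e^{-az}.$$
*Then $L_a:=Y_a-X$ is positive and*
$$\mathbb E\,\phi(L_a)\ge a\,\mathbb EL_a+B_\lambda(a).$$
*In particular, if $\phi(v)\le av+b$ for all $v\ge0$, then $b\ge B_\lambda(a)$.*

*Proof.* We have $X<\sqrt\lambda<Y_a$. Write $T_\sigma=A_{\rm out}-A_{\rm in}$, separating the positive and negative terms, and let $h(z)=q(\sigma z)e^{az}$. Then
$$\mathbb E\,h(Y_a)=\frac{2A_{\rm out}}{O_\lambda(a)},\qquad \mathbb E\frac1{h(X)}=\frac{I_\lambda(a)}{2A_{\rm in}}.$$
Since $A_{\rm out}\le A_{\rm in}$, independence gives $\mathbb E[h(Y_a)/h(X)]\le e^{-B_\lambda(a)}$. The definition of $\phi$ gives $h(Y_a)/h(X)\ge e^{aL_a-\phi(L_a)}$. Now apply Jensen's inequality. ∎

We record one property of $Y_a$. On $\mathbb Z_{\ge0}$, the function $(z^2-\lambda)_+$ is a nonnegative combination of the indicators $\mathbf 1\{z\ge s\}$ with integers $s>\sqrt\lambda$. Hence
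$$Y_a\overset d=S+G,\tag{2}$$
where $S>\sqrt\lambda$ and $G$ is an independent geometric variable with $\Pr[G=i]\propto e^{-ai}$ for $i\ge0$. The variable $G$ has mean $1/(e^a-1)$ and variance $\nu(a)/2$.

**Lemma 4.3.** *Let $a_0>0$, $\lambda=\nu(a_0)$ and $K(a_0):=-a_0B_\lambda'(a_0)$.*

1. *For $0<a<a_0$, we have $B_\lambda(a)>K(a_0)(1-a/a_0)$.*
2. *We have $K(a_0)\ge\kappa$. If $a_0\le1$, then also $K(a_0)\le\kappa e^{a_0^2/3}$.*

*Proof.* Let $X'$ have mass proportional to $(\lambda-z^2)_+e^{-a|z|}$ on $\mathbb Z$. Differentiating gives
$$B_\lambda'(a)=\mathbb E|X'|-\mathbb EY_a<0,\qquad B_\lambda''(a)=\operatorname{Var}Y_a-\operatorname{Var}|X'|.$$
For $a\le a_0$, (2) gives $\operatorname{Var}Y_a\ge\nu(a)/2\ge\lambda/2$. Also $\operatorname{Var}|X'|\le\lambda/4$, because $|X'|\in[0,\sqrt\lambda]$. So $B_\lambda$ is strictly convex on $(0,a_0]$. Since $B_\lambda(a_0)=0$, part 1 is the tangent inequality at $a_0$. Part 2 is proved in Appendix A. ∎

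**Lemma 4.4.** *Let $0<\varepsilon\le\kappa j$, $a_0=\varepsilon/N$ and $\lambda=\nu(a_0)$. If $a>0$, $b\ge\max\{0,B_\lambda(a)\}$ and $aN+jb\le\varepsilon$, then $(a,b)=(a_0,0)$. Consequently $\mathrm{cl}_j(\varepsilon)=\nu(\varepsilon/N)$.*

*Proof.* Clearly $a\le a_0$. If $a<a_0$, Lemma 4.3 gives
$$jb>\kappa j(1-a/a_0)\ge\varepsilon-aN,$$
a contradiction. So $a=a_0$ and $b=0$. By Lemma 4.2, any cliff distribution with variance at most $\lambda$ has $b\ge B_\lambda(a)$. If it also has $aN+jb\le\varepsilon$, it is therefore $\mathsf{DLap}(a_0)$. ∎

**Theorem 4.5.** *Let $\eta\le1$ be as in Theorem 4.1.*

1. *If $\varepsilon_*\le\kappa(\Lambda_0-\eta)$, then $\mathrm{opt}(\varepsilon_*)=\nu(\varepsilon_*/\Lambda_1)$.*
2. *If $\varepsilon_*\le\Lambda_1$ and $\varepsilon_*>\kappa\Lambda_0\,e^{(\varepsilon_*/\Lambda_1)^2/3}$, then $\mathrm{opt}(\varepsilon_*)<\nu(\varepsilon_*/\Lambda_1)$.*

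*Proof.* Part 1 follows from Theorem 4.1 and Lemma 4.4. For part 2, let $a_0=\varepsilon_*/N$ and $\lambda=\nu(a_0)$. At $a_0$, the function $aN+kB_\lambda(a)$ equals $\varepsilon_*$ and has derivative $(\varepsilon_*-kK(a_0))/a_0$. This is positive by Lemma 4.3. So for $a$ slightly below $a_0$,
$$b:=(\varepsilon_*-aN)/k>B_\lambda(a)>0.$$
By (1), Algorithm 1 with parameters $(a,b,\sqrt\lambda)$ has error below $\lambda$. ∎

Since $19\kappa>64.7$ and $18\kappa<61.4$, this proves the statements about $\varepsilon_*=64$ in the introduction.

### 4.3 The Error Beyond the Threshold

For $s>0$ and $\rho>0$, define
$$\beta(s):=-\ln\Bigl(1-\frac{(2-s^2)e^s}{2(1+s)}\Bigr),\qquad F(\rho):=\min_{\substack{0<s\le\sqrt2\\ \beta(s)<\rho}}\ \frac{s/\sqrt2}{1-\beta(s)/\rho}.$$

**Corollary 4.6.** *If $\Lambda_0\to\infty$, $\Lambda_1/\Lambda_0\to\infty$ and $\varepsilon_*/\Lambda_0\to\rho\in(0,\infty)$, then*
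$$\sqrt{\mathrm{opt}(\varepsilon_*)/\nu(\varepsilon_*/\Lambda_1)}\longrightarrow F(\rho).$$

*Proof.* We have $\nu(\varepsilon_*/N)\sim2N^2/\varepsilon_*^2$. Fix $\gamma>0$ and let $\lambda=2\gamma^2N^2/\varepsilon_*^2$, which tends to infinity. Riemann sums give
$$B_\lambda(s/\sqrt\lambda)\to\ln\frac{\int_s^\infty(t^2-s^2)e^{-t}\,dt}{\int_0^s(s^2-t^2)e^{-t}\,dt}=\beta(s).$$
These functions decrease in $s$ and $\beta$ is continuous, so the convergence is locally uniform. Also $\beta(0^+)=\infty$ and $\beta(\sqrt2)=0$. Hence, for $j\in\{k-1,k\}$,
$$\frac1{\varepsilon_*}\inf_{a>0}\bigl(aN+jB_\lambda(a)_+\bigr)\to\min_{0<s\le\sqrt2}\Bigl(\frac s{\sqrt2\gamma}+\frac{\beta(s)}\rho\Bigr).$$
If $\gamma>F(\rho)$, the limit is below $1$, and eventually $\mathrm{cl}_k(\varepsilon_*)\le\lambda$ by (1). If $\gamma<F(\rho)$, the limit is above $1$, and eventually $\mathrm{cl}_{k-1}(\varepsilon_*)\ge\lambda$ by Lemma 4.2. Theorem 4.1 completes the proof. ∎

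By Theorem 4.5 and continuity, $F=1$ on $(0,\kappa]$. Since $\beta(s)=3\ln(1/s)+O(1)$ on $(0,\sqrt2]$, we have $F(\rho)=\Theta(\rho e^{-\rho/3})$ for large $\rho$. Numerically, $F(6.4)\approx0.72$ and $F(12.8)\approx0.17$.

### 4.4 Proof of Theorem 4.1

We first extract independent noise from an arbitrary service. We then show that the shift cost of feasible noise lies below an affine function, as that of cliff noise does.

#### 4.4.1 Reduction to Independent Noise

We allow several query budgets at once, because Section 5 needs this.

**Lemma 4.7.** *Let $\mathcal M$ be an $\varepsilon_*$-DP service with finite error at $\varepsilon_1,\dots,\varepsilon_J\in(0,\varepsilon_*]$. There are jointly distributed random distributions $q_1,\dots,q_J$ with full support on $\mathbb Z$ such that $\mathbb E\,\mathsf m(q_j)\le\mathrm{err}_{\mathcal M}(\varepsilon_j)$ and, almost surely,*
$$\sum_{i=1}^k\sum_{j=1}^Jn_{ij}\,\phi_{q_j}(\sigma v_i)\le\varepsilon_*\tag{3}$$
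*for every split, both signs, and all integers $n_{ij}\ge0$ with $\sum_jn_{ij}\varepsilon_j\le\varepsilon_*$ for each $i$.*

*Proof.* **Step 1: a random database.** Fix $d\ge1$ and use a single key. The queries are the cells of a $d\times J$ array, asked in a fixed order. Those in column $j$ have budget $\varepsilon_j$.

A *pattern* $\pi$ consists of a split and sets of cells $H_1,\dots,H_k$, each of total budget at most $\varepsilon_*$. Put $\Delta_\pi=\sum_iv_i\mathbf 1_{H_i}\in\mathbb Z^{d\times J}$. For each of the finitely many patterns, create $d$ sources. Each of these has $k$ reports of its own. The $i$th has value $v_i$ and belongs to exactly the queries in $H_i$. All budgets are respected.

Choose independent uniform $p_\pi\in\{0,\dots,d\}$. Keep the first $p_\pi$ sources of each pattern, and make the reports of the others null. The array of exact answers is $w(p)=\sum_\pi p_\pi\Delta_\pi$. Let $Z=\hat w-w(p)$ be the array of errors.

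Changing $p_\pi$ by one restores or removes one source and shifts $w(p)$ by $\pm\Delta_\pi$. For either direction, the change leaves $\{0,\dots,d\}$ with probability $1/(d+1)$. Applying DP and averaging over $p$ gives, for every set $E$, pattern $\pi$ and sign $\sigma$,
$$\Pr[Z\in E]\le e^{\varepsilon_*}\Pr[Z\in E+\sigma\Delta_\pi]+\frac1{d+1}.\tag{4}$$

**Step 2: a limit.** Permute the rows of $Z$ uniformly at random. This preserves (4), because the family of patterns is invariant under row permutations. The rows are now exchangeable, and $\mathbb EZ_{h,j}^2\le\mathrm{err}_{\mathcal M}(\varepsilon_j)$.

The moment bound makes the laws of any fixed number of rows tight as $d\to\infty$. Along a diagonal subsequence they all converge, and the convergence is in total variation because the space is countable. The limits define an infinite exchangeable sequence of rows in $\mathbb Z^J$, which we again call $Z$. Fatou's lemma preserves the moment bounds.

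For every pattern on finitely many rows, (4) now holds without its last term for events that depend on finitely many rows. By the monotone class theorem, it holds without that term for all measurable $E$.

**Step 3: conditioning.** Let $Q$ be given by Fact 3.5, and let $q_j$ be its $j$th marginal. Then $\mathbb E\,\mathsf m(q_j)=\mathbb EZ_{1,j}^2\le\mathrm{err}_{\mathcal M}(\varepsilon_j)$.

Adding $\pm\Delta_\pi$ changes finitely many rows, so it does not change $Q$. Take $E=\{Q\in A\}\cap E_0$, where $E_0$ prescribes the values of finitely many cells. Since the measurable set $A$ is arbitrary,
$$\Pr[Z\in E_0\mid Q]\le e^{\varepsilon_*}\Pr[Z\in E_0+\sigma\Delta_\pi\mid Q]\quad\text{almost surely}.$$
There are countably many triples $(E_0,\pi,\sigma)$, so almost surely this holds for all of them.

Given $(n_{ij})$, let $H_i$ have $n_{ij}$ cells in column $j$, with all the chosen cells in distinct rows. Prescribe arbitrary values $z_{ijl}$ in these cells. Conditional independence of the rows gives
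$$\prod_{i,j}\prod_{l=1}^{n_{ij}}q_j(z_{ijl})\le e^{\varepsilon_*}\prod_{i,j}\prod_{l=1}^{n_{ij}}q_j(z_{ijl}+\sigma v_i).$$
The case of a single factor with $v_1=1$ shows that each $q_j$ has full support. Taking logarithms and the supremum over each $z_{ijl}$ proves (3). ∎

**Corollary 4.8.** *For every integer $m\ge1$,*
$$\inf\{\mathrm{err}_{\mathcal M}(\varepsilon_*/m):\mathcal M\text{ is }\varepsilon_*\text{-DP}\}=\inf\{\mathsf m(q):q\text{ is }(\varepsilon_*/m)\text{-feasible}\}.$$

*Proof.* For "$\ge$", apply Lemma 4.7 with $J=1$, $\varepsilon_1=\varepsilon_*/m$ and $n_{i1}=m$. For "$\le$", add independent noise $q$ on queries of budget $\varepsilon_*/m$ and answer all others by zero. Each report enters at most $m$ noisy queries, so Lemma 3.4 applies. ∎

#### 4.4.2 Affine Bounds on the Shift Cost

In the next two lemmas, $\phi:\mathbb Z_{\ge0}\to[0,\infty)$ is subadditive, $\phi(0)=0$, and $\sum_i\phi(v_i)\le\varepsilon$ for every split. We write $\mu:=N/k$.

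**Lemma 4.9.** *Let $R>\mu$ be an integer. There are $a\in\mathbb R$ and $b\ge0$ with*
$$aN+(k-1)b\le\varepsilon\tag{5}$$
*such that $\phi(v)\le av+b$ for $0\le v\le R$, with equality at two integers $u_0,u_1$ satisfying $0\le u_0\le\mu<u_1\le R$. There are also $a,b\ge0$ satisfying (5) such that $\phi(v)\le av+b$ for all $v\ge0$.*

*Proof.* Take the least concave majorant of $\phi$ on $\{0,\dots,R\}$. Let $u_0\le\mu<u_1$ be consecutive vertices of it, and let $av+b$ be the line through them. This line lies above $\phi$ on $\{0,\dots,R\}$, so $b\ge\phi(0)=0$. Subadditivity gives a lower bound with the same slope:
$$\phi(v)\ge\phi(u_1)-\phi(u_1-v)\ge av\qquad(0\le v\le u_1).\tag{6}$$

Let $j\in\{0,\dots,k-1\}$ be maximal subject to $ju_1+(k-1-j)u_0\le N$. Form a split with sum $N$ from $j$ copies of $u_1$, $k-1-j$ copies of $u_0$, and a last part $v_k$. If $j<k-1$, maximality gives $v_k<u_1-u_0$. If $j=k-1$, then $v_k<u_1$ because $ku_1>N$. In both cases (6) applies to $v_k$. The other $k-1$ parts lie on the line, so
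$$\varepsilon\ge\sum_i\phi(v_i)\ge aN+(k-1)b.$$

For the last claim, note that $aR+b\ge\phi(R)\ge0$, so $-b/R\le a\le\varepsilon/N$. When $R\ge2N$, (5) then gives $b\le2\varepsilon$. Thus the pairs $(a,b)$ stay bounded as $R\to\infty$, and any limit point has the required properties. ∎

This argument charges the drop only $k-1$ times, because the last part may lie below the line. We recover almost all of the missing charge by spreading the remainder at random over several parts. Let $W$ be the set of integers in $[3\mu/4,5\mu/4]$.

**Lemma 4.10.** *Suppose $\mu\ge16$. Let $n$ be an integer with $16\le n\le k/2$, and let $R=\lfloor n\mu/8\rfloor$. Let $L$ be a nonnegative integer random variable with finite mean, and put $\tau=\mathbb E\lfloor L/R\rfloor$. Assume that*
$$\Pr[L=v]\ge16n/N\ \text{ for all }v\in W,\qquad \mathbb EL\ge\mu(1+2\tau).$$
*Then $\mathbb E\,\phi(L)\le(\varepsilon/N)\,\mathbb EL$.*

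*Proof.* Note that $R\ge5\mu/4$. Take $a,b,u_0,u_1$ from Lemma 4.9 for this $R$. The function $\psi(v):=av+b-\phi(v)$ is nonnegative on $\{0,\dots,R\}$ and vanishes at $u_0$ and $u_1$.

We build a random split with sum $N$. Choose $k-2n$ parts from $\{u_0,u_1\}$ with the largest total not exceeding $(k-2n)\mu$. The possible totals are spaced $u_1-u_0\le R$ apart, so the remaining amount lies in $[2n\mu,\,2n\mu+R]$. Divide it into $2n$ integers as equally as possible. Each is within $\mu/16+1\le\mu/8$ of $\mu$.

Draw $U$ uniformly from the integers in $[-\mu/8,\mu/8]$. Add $U$ to $n$ of these parts and subtract it from the other $n$. Each of the $2n$ parts now lies in $W$ and takes any given value with probability at most $8/\mu$. Therefore
$$aN+kb-\varepsilon\le\mathbb E\sum_i\psi(v_i)\le\frac{16n}\mu\sum_{v\in W}\psi(v)\le k\,\mathbb E[\psi(L)\mathbf 1\{L\in W\}].$$

Subadditivity gives $\phi(v)\le av+b(1+\lfloor v/R\rfloor)$ for all $v\ge0$, and on $W$ we may subtract $\psi(v)$ from the right side. Hence
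$$\mathbb E\,\phi(L)\le a\,\mathbb EL+b(1+\tau)-\frac{aN+kb-\varepsilon}k=a\,\mathbb EL+\frac{\varepsilon-aN}k+b\tau.$$
By (5), $0\le b\le2(\varepsilon-aN)/k$. So the last two terms sum to at most
$$(\varepsilon-aN)\frac{1+2\tau}k\le(\varepsilon-aN)\frac{\mathbb EL}N.\qquad∎$$

#### 4.4.3 Completing the Proof

*Proof of Theorem 4.1.* Algorithm 1 gives the upper bound. By Corollary 4.8, it remains to show that every $\varepsilon_*$-feasible $q$ has $\lambda:=\mathsf m(q)\ge\mathrm{cl}_{k-\eta}(\varepsilon_*)$. Laplace noise is a cliff distribution with $b=0$, so we may assume $\lambda\le\nu(\varepsilon_*/N)$. Fix a light sign $\sigma$ and let $\phi(v)=\phi_q(\sigma v)$. This function is finite, since $\phi(v)\le v\phi(1)\le v\varepsilon_*$.

**The bound with $\eta=1$.** Lemma 4.9 gives $a,b\ge0$ with $aN+(k-1)b\le\varepsilon_*$ and $\phi(v)\le av+b$ for all $v\ge0$. We have $a>0$, since otherwise $q(\sigma v)\ge e^{-b}q(0)$ for all $v\ge0$ and $q$ would not be summable. Lemma 4.2 gives $b\ge B_\lambda(a)$. By (1), $\mathsf{Cliff}(a,b,\sqrt\lambda)$ has variance at most $\lambda$. Thus $\lambda\ge\mathrm{cl}_{k-1}(\varepsilon_*)$.

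**The bound with small $\eta$.** Now let $\mu\ge16$. By enlarging $C$, we may assume that $k$ exceeds any fixed constant. If $\varepsilon_*\le3k$, then $\varepsilon_*\le\kappa(k-1)$ for $k\ge9$. The first bound and Lemma 4.4 then give $\lambda\ge\nu(\varepsilon_*/N)$, which suffices.

So assume $\varepsilon_*>3k$. Then $\lambda\le2(N/\varepsilon_*)^2<\mu^2/4$. The solution $a_\lambda$ of $\nu(a_\lambda)=\lambda$ satisfies $a_\lambda\ge\varepsilon_*/N>3/\mu$.

We check the hypotheses of Lemma 4.10 for the variable $L_\alpha=Y_\alpha-X$ of Lemma 4.2, with $\alpha\in[\frac1{3\mu},\frac{12}\mu]$. All constants below are absolute.

*Mass on $W$.* The normalizing sum $\sum_{z\ge0}(z^2-\lambda)_+e^{-\alpha z}$ is $\Theta(\mu^3)$. For the upper bound, compare it with $\sum_zz^2e^{-z/(3\mu)}$. For the lower bound, keep only $z\in[\mu,2\mu]$. If $v\in W$, then $z=v+X$ lies in $[3\mu/4,7\mu/4]$, where $(z^2-\lambda)e^{-\alpha z}\ge\frac5{16}e^{-21}\mu^2$. So $\Pr[L_\alpha=v]\ge c_1/\mu$ for a constant $c_1\in(0,1]$. Set $n=\lfloor c_1k/16\rfloor$ and $R=\lfloor n\mu/8\rfloor$. Then $c_1/\mu\ge16n/N$, and $16\le n\le k/2$ for large $k$.

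*Tail.* We have
$$\mathbb E\lfloor L_\alpha/R\rfloor\le\frac{\mathbb E[Y_\alpha\mathbf 1\{Y_\alpha\ge R\}]}R\le\frac{O(1)}{R\mu^3}\,e^{-R/(6\mu)}\sum_{z\ge0}z^3e^{-z/(6\mu)}\le\tau_*:=c_2e^{-c_3k}$$
for constants $c_2,c_3>0$. Put $\mu'=\mu(1+2\tau_*)$, which is at most $2\mu$ for large $k$.

*Mean.* At $\alpha=1/(3\mu)$, (2) gives $\mathbb EL_\alpha\ge1/(e^\alpha-1)\ge3\mu-\frac12>\mu'$.

For the other endpoint, let $z_0=\lceil\sqrt\lambda\rceil+1$. Given $Y_\alpha\ge z_0$, the variable $Y_\alpha-z_0$ has mass at $i\ge0$ proportional to
$$(i+z_0-\sqrt\lambda)(i+z_0+\sqrt\lambda)e^{-\alpha i}.$$
The ratio of this to $(i+1)(i+2)e^{-\alpha i}$ is nonincreasing in $i$. The conditional law is therefore stochastically dominated by a sum of three independent copies of $G$, whose mean is at most $3/\alpha$. At $\alpha=12/\mu$, this gives $\mathbb EL_\alpha\le\mu/2+2+\mu/4<\mu$.

*Conclusion.* Let $\alpha$ be the largest point of $[\frac1{3\mu},\min\{a_\lambda,\frac{12}\mu\}]$ with $\mathbb EL_\alpha\ge\mu'$. Since $\alpha\le a_\lambda$, we have $B_\lambda(\alpha)\ge0$. By continuity, either $\mathbb EL_\alpha=\mu'$, or $\alpha=a_\lambda$ and $B_\lambda(\alpha)=0$. Lemmas 4.2 and 4.10 give
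$$\alpha\,\mathbb EL_\alpha+B_\lambda(\alpha)\le\mathbb E\,\phi(L_\alpha)\le\frac{\varepsilon_*}N\,\mathbb EL_\alpha.$$
In both cases it follows that
$$\alpha N+\frac k{1+2\tau_*}B_\lambda(\alpha)\le\varepsilon_*.$$
By (1), $\mathsf{Cliff}(\alpha,B_\lambda(\alpha),\sqrt\lambda)$ has variance $\lambda$. Finally, $k/(1+2\tau_*)\ge k-2k\tau_*$, and $2k\tau_*\le Ce^{-ck}$ for suitable $C$ and $c$. ∎

## 5 Analysis of Requerying

The mechanism of [1] uses fresh noise for each query and adds up the budgets spent on each report. A general service could instead reuse or correlate noise across overlapping queries. In the worst case this gains nothing.

**Theorem 5.1.** *For every $\varepsilon_*>0$ and integer $m\ge1$,*
$$\inf\{\mathrm{err}_{\mathcal M}(\varepsilon_*/m):\mathcal M\text{ is }\varepsilon_*\text{-DP}\}=\mathrm{opt}(\varepsilon_*/m).$$

*Proof.* By Corollary 4.8, both sides equal the infimum of $\mathsf m(q)$ over $(\varepsilon_*/m)$-feasible $q$. ∎

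Above the threshold, one might hope to keep Laplace noise for queries with small budgets and use cliff noise for large ones. The next theorem rules this out, along with every other such improvement. The obstruction is a source with two reports. The large report is requeried many times and uses nearly all of $\varepsilon_*$, so the small one cannot pay for a cliff.

**Theorem 5.2.** *Let $\varepsilon_*>0$, and let $m$ be an integer with $m\ge\varepsilon_*/(\kappa(\Lambda_0-1))$. Suppose $\mathcal M$ is $\varepsilon_*$-DP and $\mathrm{err}_{\mathcal M}(\varepsilon_*/m)\le\nu(\varepsilon_*/(m\Lambda_1))$. Then for every $\varepsilon\in(0,\varepsilon_*]$,*
$$\mathrm{err}_{\mathcal M}(\varepsilon)\ge\nu(\bar\varepsilon/\Lambda_1),$$
*where $\bar\varepsilon$ is $\varepsilon$ rounded up to a multiple of $\varepsilon_*/m$.*

*In particular, if an $\varepsilon_*$-DP service has $\mathrm{err}_{\mathcal M}(\varepsilon)\le\nu(\varepsilon/\Lambda_1)$ for all $\varepsilon\in(0,\varepsilon_*]$, then equality holds for all such $\varepsilon$.*

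The proof needs uniqueness of the optimal noise below the threshold.

**Lemma 5.3.** *Let $\varepsilon\le\kappa(k-1)$. If $q$ is $\varepsilon$-feasible and $\mathsf m(q)\le\nu(\varepsilon/N)$, then $q=\mathsf{DLap}(\varepsilon/N)$.*

*Proof.* Let $a_0=\varepsilon/N$ and $\lambda=\nu(a_0)$, and let $\sigma$ be light for $(q,\lambda)$. As in Section 4.4.3, Lemmas 4.9 and 4.2 give $\phi_q(\sigma v)\le av+b$ for all $v\ge0$, where $a>0$, $b\ge\max\{0,B_\lambda(a)\}$ and (5) holds. Lemma 4.4 forces $(a,b)=(a_0,0)$. So $h(z)=q(\sigma z)e^{a_0z}$ is nondecreasing on $\mathbb Z_{\ge0}$.

Since $\lambda=\nu(a_0)$, we have $\sum_{z\ge0}\omega_z(z^2-\lambda)e^{-a_0z}=0$. Therefore
$$0\ge T_\sigma=\sum_{z\ge0}\omega_z(z^2-\lambda)e^{-a_0z}\bigl(h(z)-h(\lfloor\sqrt\lambda\rfloor)\bigr).$$
Every term is nonnegative, so $h$ is constant and $T_\sigma=0$. Then $-\sigma$ is also light, and the same argument applies to it. Thus $q(z)=q(0)e^{-a_0|z|}$. ∎

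*Proof of Theorem 5.2.* We may assume $\mathrm{err}_{\mathcal M}(\varepsilon)<\infty$. Apply Lemma 4.7 with $\varepsilon_1=\varepsilon_*/m$ and $\varepsilon_2=\varepsilon$. Almost surely $q_1$ is $\varepsilon_1$-feasible. By Lemma 5.3, $\mathsf m(q_1)\ge\nu(\varepsilon_1/N)$, with equality only for Laplace noise. Since $\mathbb E\,\mathsf m(q_1)\le\nu(\varepsilon_1/N)$, we get $q_1=\mathsf{DLap}(\varepsilon_1/N)$ almost surely.

Write $\bar\varepsilon=l\varepsilon_1$. In (3), use the split $(N-1,1,0,\dots,0)$ with $n_{11}=m$, $n_{21}=m-l$, $n_{22}=1$ and all other $n_{ij}=0$. This is allowed because $(m-l)\varepsilon_1+\varepsilon\le\varepsilon_*$. We obtain
$$\frac{\varepsilon_*(N-1)}N+\frac{\varepsilon_*-\bar\varepsilon}N+\phi_{q_2}(\pm1)\le\varepsilon_*.$$
So $\phi_{q_2}(v)\le|v|\bar\varepsilon/N$ for all $v$, by subadditivity. Lemma 4.2 with $\lambda=\mathsf m(q_2)$ and $b=0$ gives $B_\lambda(\bar\varepsilon/N)\le0$, which means $\mathsf m(q_2)\ge\nu(\bar\varepsilon/N)$. Taking expectations proves the first claim. The second follows by letting $m\to\infty$. ∎

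In the example of Section 2.2, with $\varepsilon_*=64$ and $\Lambda_0=10$, cliff noise lowers the standard deviation by about 28%. A service that must also match Laplace noise on queries of budget $64/3$ cannot lower it at all.

**Remark 5.4.** Theorem 5.2 holds the privacy guarantee fixed. Suppose a service answers each query with any cliff noise satisfying $a_tN+b_tk\le\varepsilon_t$, chosen according to $\varepsilon_t$. A report of positive value then adds at most $\varepsilon_*v_y/N+\varepsilon_*/k$ to the sum in Lemma 3.4. The service is therefore $2\varepsilon_*$-DP.

## 6 Conclusion

For pure DP and worst-case mean squared error over unbounded workloads, the Laplace noise in summary reports is exactly optimal up to a budget of about $3.41\Lambda_0$. Beyond that point, one cliff captures the available improvement up to a small change in the budget. With requerying, the improvement at one query budget must be paid for at another.

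We have not found the exact threshold for each fixed $\Lambda_0$. At $\varepsilon_*=64$ and $\Lambda_1=2^{16}$, the case $\Lambda_0=19$ is undecided. Explicit bounds for finite workloads and the corresponding question for $\delta>0$ also remain open here.

## Appendix A: Analysis of the Threshold Constant

*Proof of Lemma 4.3, part 2.* Write $a=a_0$, $\lambda=\nu(a)$ and $t=a/2$, and let $Z\sim\mathsf{DLap}(a)$. For every $\alpha>0$,
$$O_\lambda(\alpha)-I_\lambda(\alpha)=\coth(\alpha/2)\,(\nu(\alpha)-\lambda).$$
At $\alpha=a$, we have $O_\lambda=I_\lambda=\coth t\cdot\mathbb E(Z^2-\lambda)_+$ and $\nu'(a)=-\lambda\coth t$. Hence
$$K(a)=\frac{a\lambda\coth t}{\mathbb E(Z^2-\lambda)_+}.\tag{7}$$

Put
$$\theta=t\coth t,\qquad \chi=(t/\sinh t)^2\le1,\qquad s_m=am+\theta-t,\qquad g(s)=(s^2-\chi)e^{-s}.$$
For an integer $m\ge1$, we have $\Pr[|Z|\ge m]=e^{t-am}/\cosh t$. Given this event, $a|Z|$ has mean $s_m$ and variance $\chi$. Also $a^2\lambda=2\chi$. So
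$$a^2\,\mathbb E(Z^2-\lambda)_+=\max_{m\ge1}a^2\,\mathbb E\bigl[(Z^2-\lambda)\mathbf 1\{|Z|\ge m\}\bigr]=\frac{e^\theta}{\cosh t}\max_{m\ge1}g(s_m).$$
Using $\cosh t=\theta/\sqrt\chi$ in (7), we get
$$K(a)=\frac{4\sqrt\chi\,\theta^2e^{-\theta}}{\max_{m\ge1}g(s_m)}.$$
On $[0,\infty)$, the function $g$ is maximized at $\xi=1+\sqrt{1+\chi}$, where it equals $2\xi e^{-\xi}$. Thus
$$K(a)\ge\tilde K:=2\sqrt\chi\,\theta^2e^{\xi-\theta}/\xi.$$
At $\chi=\theta=1$, this expression equals $\kappa$. The derivative of $\xi-\ln\xi$ with respect to $\chi$ is $1/(2\xi)\in(0,1/4]$. Together with $\chi-1\ge\ln\chi$, this gives
$$\tfrac34\ln\chi+2\ln\theta-(\theta-1)\le\ln(\tilde K/\kappa)\le\theta-1.\tag{8}$$
The product formula for $\sinh$ and the partial fraction expansion of $\coth$ give
$$\ln\chi\ge-t^2/3,\qquad t^2/3-t^4/45\le\theta-1\le t^2/3.$$

**Lower bound for $a\le3/2$.** Since $\theta\ge1$, we have $2\ln\theta-(\theta-1)\ge(\theta-1)-(\theta-1)^2$. So (8) gives
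$$\ln(\tilde K/\kappa)\ge t^2/12-2t^4/15.$$
This is nonnegative because $t^2\le9/16<5/8$.

**Lower bound for $a>3/2$.** Here $\lambda<1$, so $\mathbb E(Z^2-\lambda)_+=\mathbb E(\lambda-Z^2)_+=\lambda\tanh t$. By (7), $K(a)=a\coth^2(a/2)$. This function is minimized at the unique positive root of $\sinh a=2a$, which lies in $[2.17,2.18]$. Hence $K(a)\ge2.17\coth^2(1.09)>3.41>\kappa$.

**Upper bound for $a\le1$.** The points $s_m$ are spaced $2t\le1$ apart, with $s_0\le1$ and $\xi\ge2$. So some $m\ge1$ has $|s_m-\xi|\le t$. We also have $\xi-\sqrt\chi\ge\sqrt2$. For $|s-\xi|\le1/2$, it follows that
$$(\ln g)''(s)=-(s-\sqrt\chi)^{-2}-(s+\sqrt\chi)^{-2}\ge-0.9^{-2}-1.5^{-2}>-2.$$
Since $(\ln g)'(\xi)=0$, we get $g(s_m)\ge e^{-t^2}g(\xi)$. By (8),
$$K(a)\le e^{t^2}\tilde K\le\kappa e^{4t^2/3}=\kappa e^{a^2/3}.\qquad∎$$
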